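# Convergence and Nonconvergence of the Iterates of Predictor-Corrector Path-Following Methods for Monotone LCP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng proved that, given a strictly complementary solution, his predictor-corrector method for the monotone linear complementarity problem approaches the solution set quadratically. He noted that the scaling of the corrector does not matter for this. We show that it is decisive for the iterates themselves. Let $\beta$ be the radius of the predictor's 2-norm neighborhood, and let each predictor be followed by one full corrector step. (i) With a pure centering corrector in primal-dual scaling, whose standard analysis allows $\beta<\sqrt8/(1+\sqrt8)=0.738\ldots$, the iterates converge on all solvable problems if and only if $\beta\le1/\sqrt2$. (ii) For such $\beta$ and under strict complementarity, their worst-case R-linear convergence factor is exactly $\beta/(\sqrt2-\beta)$. (iii) With Tseng's primal scaling, for every choice of his parameters, there is a linear program on which the iterates fail to converge from an open set of feasible starting points. (iv) With a pure centering corrector scaled by the larger variable of each complementary pair, they converge R-quadratically under strict complementarity.

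**KEY WORDS.** Monotone linear complementarity problem, predictor-corrector method, convergence of iterates, analytic center, lower bound.

## 1 Introduction

The local behavior of predictor-corrector path-following methods [10] has been studied for linear programming [18] and for monotone LCP with feasible [17] and infeasible starting points [9], [12], [15]. The usual conclusion is that, if a strictly complementary solution exists, the centering parameter tends to zero Q-quadratically. Tseng [15] gave a short proof of this and bounded the distance to the solution set by a multiple of that parameter. His corrector uses primal scaling, a direction that also appears in the recent work [7], and he remarks that dual or primal-dual scaling gives the same results.

When the solution is not unique, these results do not say whether the iterates converge, because a corrector step can move parallel to the solution set. For primal-dual scaling, Gonzaga and Tapia [4] proved that the Mizuno-Todd-Ye iterates for linear programming converge to the analytic center of the solution set. Bonnans and Gonzaga [1] treated monotone LCP, and Bonnans and Potra [2] treated infeasible starting points. To our knowledge, these theorems assume strict complementarity and a neighborhood radius of at most $1/2$, and neither the largest possible radius nor the worst-case rate has been determined. Fast convergence of the iterates is known for simplified methods that reuse the predictor's matrix [5], [11], but their limit need not be the analytic center.

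In this paper we determine how far the local result of [15] extends to the iterates. Write $\beta_1$ for the radius of the predictor's neighborhood.

(i) For primal-dual scaling and a pure centering corrector, the iterates converge whenever a solution exists and $\beta_1\le1/\sqrt2$. Neither a feasible start nor strict complementarity is needed. For $1/\sqrt2<\beta_1<\sqrt8/(1+\sqrt8)$, the Mizuno-Todd-Ye method keeps its polynomial bound and the quadratic convergence of its gap, but its iterates can oscillate forever on a linear program over a simplex (Thms. 3.1 and 4.1).

(ii) For the same method, with $\beta_1\le1/\sqrt2$ and under strict complementarity, the supremum of the R-linear factor of the iterates is $\beta_1/(\sqrt2-\beta_1)$. For the customary $\beta_1=1/2$ this is $0.546\ldots$ (Thms. 3.1 and 4.1).

(iii) For primal scaling no radius is safe. For each choice of the parameters of [15, Algorithm 2.1], run with unit corrector steps, there is a linear program with a bounded solution set on which the iterates fail to converge from an open set of feasible starting points. Its dimension depends on the parameters (Thm. 5.1).

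(iv) A pure centering corrector that chooses between primal and dual scaling index by index gives, under strict complementarity, R-quadratic convergence of the iterates to a center of the solution set (Thm. 3.1).

The examples are consistent with [15, Thm. 4.1], which concerns only the distance to the solution set. Our positive results do not cover correctors that reduce a nonzero infeasibility.

Given a positive semidefinite, not necessarily symmetric, $M\in\Re^{n\times n}$ and $q\in\Re^n$, the monotone LCP asks for a point of
$$S=\{(x,y)\in\Re^{2n}\mid x\ge0,\ y\ge0,\ Mx+q=y,\ x^Ty=0\}.$$
This set is convex [3, Thm. 3.1.7]. A solution is *strictly complementary* if $x+y>0$, and a positive pair is *feasible* if $Mx+q=y$.

We write $e$ for a vector of ones, $I$ for the identity matrix, and $\|\cdot\|$ for the 2-norm and the matrix norm it induces. The diagonal matrices formed from vectors $x,y,u,d,r$ are $X,Y,U,D,R$. The Euclidean distance from a point to a set is denoted by $\operatorname{dist}$.

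## 2 A Predictor-Corrector Algorithm

As in [15], let $\phi_w(x,y)=\|e-Xy/w\|$ for $w>0$. A corrector direction at $(x,y,w)$ satisfies, for each $i$, one of the equations
$$(w/x_i)\,\Delta x_i+x_i\,\Delta y_i=w-x_iy_i,\tag{2.1}$$
$$y_i\,\Delta x_i+(w/y_i)\,\Delta y_i=w-x_iy_i,\tag{2.2}$$
$$y_i\,\Delta x_i+x_i\,\Delta y_i=w-x_iy_i.\tag{2.3}$$
*Primal*, *dual* and *primal-dual* scaling use, respectively, (2.1), (2.2) and (2.3) for all $i$. *Mixed* scaling uses (2.1) if $x_i\ge y_i$ and (2.2) otherwise. Let $\kappa=\beta_1^2/(\sqrt8(1-\beta_1))$ for primal-dual scaling, and $\kappa=\beta_1^2$ for the other three.

**Algorithm 2.1** *Choose a scaling and parameters with*
$$0<\beta_0<\beta_1<1,\qquad 0\le\gamma\le\frac{\beta_0-\kappa}{\beta_0+\sqrt n}.\tag{2.4}$$
*Choose $(x^0,y^0,w^0)>0$ with $\phi_{w^0}(x^0,y^0)\le\beta_0$. If $(x^0,y^0)$ is infeasible, take $\gamma=0$. For $t=0,1,\ldots$ do the following.*

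**Predictor Step.** *Solve*
$$Y^t\Delta x^t+X^t\Delta y^t=-X^ty^t,\qquad M\Delta x^t-\Delta y^t=-(Mx^t+q-y^t).\tag{2.5}$$
*If $\Delta X^t\Delta y^t=0$, stop with the solution $(x^t+\Delta x^t,y^t+\Delta y^t)$. Otherwise set*
$$(\hat x^t,\hat y^t)=(x^t,y^t)+\theta^t(\Delta x^t,\Delta y^t),\qquad\hat w^t=(1-\theta^t)w^t,$$
*with the largest $\theta^t\in(0,1)$ for which this pair is positive and $\phi_{\hat w^t}(\hat x^t,\hat y^t)\le\beta_1$.*

**Corrector Step.** *Solve the chosen equations at $(\hat x^t,\hat y^t,\hat w^t)$ together with $M\Delta x=\Delta y$, and set*
$$(x^{t+1},y^{t+1})=(\hat x^t+\Delta x,\ \hat y^t+\Delta y),\qquad w^{t+1}=(1-\gamma)\hat w^t.$$

We speak of a *pure centering* corrector when $\gamma=0$. With primal-dual scaling this gives a method of the kind studied in [9], [12]. For a linear program and a feasible start with $(x^0)^Ty^0=nw^0$, it is the Mizuno-Todd-Ye method. For this scaling, (2.4) can be met exactly when $\beta_1<\sqrt8/(1+\sqrt8)$.

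Tseng's algorithm has parameters $0<\beta_0<\beta_1<\beta_2<\sqrt{\beta_0}<1$. From a feasible start and with the unit corrector step, it is Algorithm 2.1 with primal scaling and
$$\gamma=(\beta_0-\beta_2^2)/(\beta_0+\sqrt n).\tag{2.6}$$

The following lemma collects standard facts. We use the inequality [16, Lemma 5.3]: if $a^Tb\ge0$, then the vector $(a_ib_i)_i$ has norm at most $\|a+b\|^2/\sqrt8$. The treatment of (2.1) and (2.2) is that of [14] and [15, Lemma 3.1].

**Lemma 2.1** *Algorithm 2.1 is well defined, with $(x^t,y^t)>0$ and $\phi_{w^t}(x^t,y^t)\le\beta_0$. If it does not stop at iteration $t$, then $\phi_{\hat w^t}(\hat x^t,\hat y^t)=\beta_1$ and*
$$\frac{\hat X^t\hat y^t}{\hat w^t}-\frac{X^ty^t}{w^t}=\frac{(\theta^t)^2}{1-\theta^t}\,\frac{\Delta X^t\Delta y^t}{w^t}.\tag{2.7}$$
*In particular, the norm of this vector lies in $[\beta_1-\beta_0,\,2]$.*

**Proof.** The systems formed from (2.5) and (2.3) are nonsingular because $M$ is positive semidefinite. By (2.5), the identity (2.7) holds for every step length $\theta\in[0,1)$. Hence the proximity along the predictor is a convex function of $\theta^2/(1-\theta)$. It starts at or below $\beta_0$ and is unbounded unless $\Delta X^t\Delta y^t=0$. No variable can vanish while the proximity is below 1. This proves the claims about the predictor.

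For the corrector, drop hats and superscripts, and let $r=e-Xy/w$. Note that $\Delta x^T\Delta y\ge0$. Under (2.3), the quoted inequality gives
$$\|\Delta X\Delta y\|\le w\|r\|^2/(\sqrt8(1-\beta_1))\le\kappa w.$$
At step length $\theta\in[0,1]$ the products are $(1-\theta)x_iy_i+\theta w+\theta^2\Delta x_i\Delta y_i>0$. So the new pair is positive and has $\phi_w\le\kappa$.

For the other scalings, put $d_i=\Delta x_i/x_i$ under (2.1) and $d_i=\Delta y_i/y_i$ under (2.2). Then $\Delta x_i\Delta y_i=wd_i(r_i-d_i)$, and summing gives $\|d\|\le\|r\|\le\beta_1$. The same argument with a zero right side proves nonsingularity. Under (2.1) the new pair is $(x_i(1+d_i),\,w(1-d_i)/x_i)$, and the case (2.2) is symmetric. It is positive with product $w(1-d_i^2)$, so again $\phi_w\le\kappa$.

In all cases $\phi_{(1-\gamma)w}\le(\kappa+\gamma\sqrt n)/(1-\gamma)\le\beta_0$. ■

For a feasible start, the quoted inequality also gives $\|\Delta X^t\Delta y^t\|\le nw^t$. So for fixed $\beta_0,\beta_1$, every version of the algorithm halves $w^t$ within $O(\sqrt n)$ iterations. A run that stops is regarded as convergent, and we now study infinite runs.

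## 3 Convergence of the Iterates

Assume $S\ne\emptyset$. By convexity there is an $(x^*,y^*)\in S$ whose support contains that of every solution. Let $B=\{i\mid x_i^*>0\}$ and $N=\{i\mid y_i^*>0\}$, and let $H$ consist of the remaining indices. A strictly complementary solution exists exactly when $H=\emptyset$. We identify any $(x,y)$ with $(u,s,z)$, where
$$u=(x_B,y_N),\qquad s=(y_B,x_N),\qquad z=(x_H,y_H).$$
In this section the constants in $O(\cdot)$ may depend on the problem, the parameters and the starting point.

Let $\mathcal L=\{(x,y)\mid Mx=y\}$ and $V=\{u\mid(u,0,0)\in\mathcal L\}$. Then
$$(u,s,z)\in\mathcal L\quad\Longrightarrow\quad s\in V^\perp,\qquad\operatorname{dist}(u,V)=O(\|s\|+\|z\|).\tag{3.1}$$
The first assertion holds because $x^Ty$ stays nonnegative when any element of $V$ is added to $u$. The second holds because the projection of $u$ onto $V^\perp$ is a linear function on $\mathcal L$ that vanishes when $(s,z)=0$.

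We have $S=\{(u,0,0)\mid u\in u^*+V,\ u\ge0\}$. Put $c=s^0/w^0>0$, and let $u^c$ be the unique minimizer of $c^Tu-\sum_i\ln u_i$ over the positive vectors of $u^*+V$. Thus $(U^c)^{-1}e\in c+V^\perp$. We call $(x^c,y^c)=(u^c,0,0)$ the *center*. For a feasible start, (3.1) gives $c\in V^\perp$, so this is the analytic center of $S$.

Our first lemma shows that the predictor eventually leaves $u$ almost fixed, while the corrector moves it almost parallel to $S$. This reduction follows the approach of [1], [2], [4]. The boundedness argument is due to Mizuno [8] (see [15, Lemma 3.2]).

**Lemma 3.1** *In any infinite run, $\epsilon^t:=w^t+\|z^t\|+\|z^{t+1}\|$ tends to zero. The components of $u^t$, $\hat u^t$, $s^t/w^t$ and $\hat s^t/\hat w^t$ are bounded above and away from zero. Moreover, $\hat s^t/\hat w^t\in c+V^\perp$ and*
$$\|\hat u^t-u^t\|+\operatorname{dist}(\hat u^t,u^*+V)+\operatorname{dist}(u^{t+1}-\hat u^t,V)=O(\epsilon^t).\tag{3.2}$$
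*If $H=\emptyset$, then $\epsilon^t=w^t$ and $w^{t+1}=O((w^t)^2)$.*

**Proof.** Let $(x,y,w)$ be $(x^t,y^t,w^t)$ or $(\hat x^t,\hat y^t,\hat w^t)$, and put $\mu=w/w^0$. By induction, $Mx+q-y=\mu(Mx^0+q-y^0)$. Hence $(x-\bar x,y-\bar y)\in\mathcal L$, where $(\bar x,\bar y)=\mu(x^0,y^0)+(1-\mu)(x^*,y^*)$. It follows that
$$x^T\bar y+y^T\bar x\le x^Ty+\bar x^T\bar y=O(w).$$
Since $(\bar x,\bar y)\ge\mu(x^0,y^0)$ and $\bar u_i\ge\min\{u_i^0,u_i^*\}>0$, we get $(x,y)=O(1)$ and $s=O(w)$. The lower bounds follow from $u_is_i\ge(1-\beta_1)w$. Also, (3.1) gives
$$s/w\in c+V^\perp,\qquad\operatorname{dist}(u,u^*+V)=O(w+\|z\|).\tag{3.3}$$

Now consider the predictor at $(x,y,w)=(x^t,y^t,w^t)$. By (2.5) there is a vector $\lambda$ with $x_i+\Delta x_i=(1-\lambda_i)x_i$ and $y_i+\Delta y_i=\lambda_iy_i$. The vector
$$(x+\Delta x-x^*,\ y+\Delta y-y^*)\tag{3.4}$$
lies in $\mathcal L$, so
$$\sum_i\big[\lambda_i(1-\lambda_i)x_iy_i-\lambda_iy_ix_i^*-(1-\lambda_i)x_iy_i^*\big]\ge0.$$
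Here $x_iy_i$, $y_ix_i^*$ and $x_iy_i^*$ are $O(w)$, and $x_iy_i\ge(1-\beta_0)w$. Therefore $\lambda=O(1)$. Consequently $\Delta s=O(w)$, $\Delta z=O(\|z\|)$ and $\Delta X\Delta y=O(w)$. By Lemma 2.1, $\theta^t$ is bounded away from zero, so $w^t\to0$. All cluster points then lie in $S$, so $z^t\to0$.

Applying (3.1) to (3.4) and using (3.3), we can write $\Delta u=u'+O(\epsilon^t)$ with $u'\in V$, and
$$0=-(u')^T(s+\Delta s)/w=\sum_i\frac{s_i}{wu_i}\,u_i'\,\Delta u_i.$$
The weights are bounded above and away from zero, so $\Delta u=O(\epsilon^t)$. Together with (3.3) at $t$ and $t+1$, this proves (3.2). If $H=\emptyset$, then $\Delta X\Delta y=O(w^2)$, and Lemma 2.1 gives $1-\theta^t=O(w^t)$. ■

The next lemma is the main new estimate. It describes the effect of a primal-dual corrector on the primal proximity measure of Roos and Vial [13]. The constant $\sqrt2$ arises because the off-diagonal block of a symmetric matrix is counted twice in its Frobenius norm.

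**Lemma 3.2** *Let $P$ be an orthogonal projection, let $\|r\|\le\beta<1$, and put $g=Pr$. Let $d$ be the unique vector in the range of $P$ with $P(I-R)d=g$. Put*
$$\delta=\|g\|,\qquad\delta'=\|e-(I+D)(e-g)\|.$$

*(a) If $\beta\le1/\sqrt2$ and $\delta>0$, then $\delta'<\delta$.*

*(b) If $\delta<1-\beta/\sqrt2$, then $\displaystyle\delta'\le\frac{\beta\,\delta}{\sqrt2(1-\delta)-\beta}$.*

**Proof.** The vector $d$ exists and is unique because $I-R$ is positive definite. Let $Q=I-P$ and $h=Qr$, so that $\delta^2+\|h\|^2\le\beta^2$. Let $a=\|PDP\|$ and $b=\|PDQ\|=\|QDP\|$. The squared Frobenius norm of $D$ is $\|d\|^2$, and it is the sum of those of $PDP$, $PDQ$, $QDP$ and $QDQ$. Thus
$$a^2+2b^2\le\|d\|^2.\tag{3.5}$$
Since $Rd=Dr$, the equation for $d$ reads $d-g=PDg+PDh$. Hence
$$\|d\|-\delta\le a\delta+b\|h\|.\tag{3.6}$$
It also gives
$$(I+D)(e-g)-e=d-g-Dg=PDh-QDg.$$
The last two terms are orthogonal, so
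$$\delta'\le b\,(\|h\|^2+\delta^2)^{1/2}\le b\beta.\tag{3.7}$$

If $\delta>0$, then $d\ne0$ and $\|h\|<\beta$. Add (3.6) and (3.7), and use the Cauchy-Schwarz inequality with (3.5):
$$\begin{aligned}\|d\|-\delta+\delta'&\le a\delta+b(\|h\|+\beta)\\&\le\|d\|\big(\delta^2+\tfrac12(\|h\|+\beta)^2\big)^{1/2}\\&<\|d\|\big(\delta^2+\|h\|^2+\beta^2\big)^{1/2}\le\sqrt2\,\beta\,\|d\|.\end{aligned}$$
This proves (a). For (b), (3.5) and (3.6) give $\|d\|(1-\delta-\beta/\sqrt2)\le\delta$, while (3.5) and (3.7) give $\delta'\le\beta\|d\|/\sqrt2$. ■

Lemmas 3.1 and 3.2 yield the convergence theorem.

**Theorem 3.1** *Assume $S\neq\emptyset$, and consider an infinite run of Algorithm 2.1.*

*(a) With primal-dual scaling and $\beta_1\le1/\sqrt2$, the iterates converge to $(x^c,y^c)$. If a strictly complementary solution exists, then*
$$\limsup_{t\to\infty}\|(x^t,y^t)-(x^c,y^c)\|^{1/t}\le\frac{\beta_1}{\sqrt2-\beta_1}.\tag{3.8}$$

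*(b) With mixed scaling, the iterates converge to $(x^c,y^c)$. If a strictly complementary solution exists, then $\|(x^t,y^t)-(x^c,y^c)\|=O(\nu^t)$ for a sequence $\nu^t\to0$ with $\nu^{t+1}=O((\nu^t)^2)$.*

**Proof.** At iteration $t$, let $P$ be the orthogonal projection onto $(\hat U^t)^{-1}V$. Its null space is $\hat U^tV^\perp$. Put
$$r=e-\hat U^t\hat s^t/\hat w^t,\qquad g=Pr,\qquad\tilde d=(\hat U^t)^{-1}(u^{t+1}-\hat u^t),$$
$$\delta^t=\min\{\|e-\hat U^tv\|\mid v\in c+V^\perp\}.$$
Then $\|r\|\le\beta_1$. Since $\hat s^t/\hat w^t\in c+V^\perp$, we have $\delta^t=\|g\|$, and the minimum is attained at the bounded vector $\bar v=(\hat U^t)^{-1}(e-g)$. Using $\bar v$ in the definition of $\delta^{t+1}$ and applying (3.2), we obtain
$$\delta^{t+1}\le\|e-(I+\tilde D)(e-g)\|+O(\epsilon^{t+1}),\qquad\tilde d=P\tilde d+O(\epsilon^t).\tag{3.9}$$

We next bound the error in terms of $\delta^t$. The vector $\bar v-(U^c)^{-1}e$ lies in $V^\perp$, and its $i$th component is
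$$-\frac{\hat u_i^t-u_i^c}{\hat u_i^tu_i^c}-\frac{g_i}{\hat u_i^t}.$$
By (3.2), $\hat u^t-u^c=u'+O(\epsilon^t)$ with $u'\in V$. Taking the inner product with $u'$ gives $\|u'\|=O(\delta^t+\epsilon^t)$. Therefore
$$\|(x^t,y^t)-(x^c,y^c)\|=O(\delta^t+\epsilon^t).\tag{3.10}$$

(a) The equations (2.3) for $i\in B\cup N$ read
$$(I-R)\tilde d+\hat U^t\Delta s/\hat w^t=r.$$
The corrector direction lies in $\mathcal L$, so $\Delta s\in V^\perp$ and $P(I-R)\tilde d=g$. Since $I-R\succeq(1-\beta_1)I$, (3.9) implies $\tilde d=d+O(\epsilon^t)$, with $d$ as in Lemma 3.2. Hence
$$\delta^{t+1}\le\delta'+O(\epsilon^t+\epsilon^{t+1}).\tag{3.11}$$

Let $\bar\delta=\limsup\delta^t$. Choose a subsequence along which $\delta^{t+1}\to\bar\delta$ and $(P,r,d)$ converges. The limit satisfies the hypotheses of Lemma 3.2 with $\beta=\beta_1$, and its quantities satisfy $\delta\le\bar\delta\le\delta'$. Part (a) of that lemma forces $\delta=0$, and part (b) then gives $\delta'=0$. So $\delta^t\to0$, and (3.10) proves convergence.

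If $H=\emptyset$, then (3.11) and Lemma 3.2(b) give
$$\delta^{t+1}\le\Big(\frac{\beta_1}{\sqrt2-\beta_1}+o(1)\Big)\delta^t+O(w^t).$$
As $w^t$ decreases faster than any geometric sequence, (3.8) follows from (3.10).

(b) For large $t$ we have $\hat u^t>\hat s^t$, so the corrector equations on $B\cup N$ read $\tilde d+\hat U^t\Delta s/\hat w^t=r$. Thus $\tilde d=g+O(\epsilon^t)$, and (3.9) gives
$$\delta^{t+1}\le(\delta^t)^2+O(\epsilon^t+\epsilon^{t+1}).$$
Since $\delta^t\le\beta_1<1$, it follows that $\delta^t\to0$. If $H=\emptyset$, take $\nu^t=\delta^t+\sqrt{w^t}$ and use Lemma 3.1 and (3.10). ■

## 4 Sharpness of the Radius and the Rate

One linear program shows that both constants in Theorem 3.1(a) are best possible. For $n\ge3$, consider
$$\text{minimize }\ \xi_3+\cdots+\xi_n\quad\text{subject to }\ \xi_1+\cdots+\xi_n=2,\quad\xi\ge0.\tag{4.1}$$
Its dual slack vectors are $\psi=(\sigma,\sigma,1+\sigma,\ldots,1+\sigma)$. The optimality conditions form an LCP with skew-symmetric matrix in the variables $x=(\sigma,\xi_2,\ldots,\xi_n)$ and $y=(\xi_1,\psi_2,\ldots,\psi_n)$. The primal-dual equations are symmetric in $x_i$ and $y_i$, so we may work with $(\xi,\psi)$.

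The optimal set is an edge of the simplex. Its center $\xi=(1,1,0,\ldots,0)$, $\sigma=0$ is strictly complementary. We measure position along the edge by $\tau=(\xi_1-\xi_2)/2$, and start from
$$\sigma=\xi_3=\cdots=\xi_n=w^0,\qquad\xi_{1},\xi_2=1-\tfrac12(n-2)w^0\pm\tau^0.\tag{4.2}$$
This point is feasible for small $w^0$, with $\xi^T\psi=nw^0$ and proximity $\sqrt2\,|\tau^0|+O(w^0)$.

**Theorem 4.1** *Apply Algorithm 2.1 with primal-dual scaling and $\gamma=0$ to (4.1). Start from (4.2), with $0<\tau^0<\beta_0/\sqrt2$ and $w^0$ sufficiently small. Let*
$$\ell_n=\beta_1\sqrt{\frac{n-2}{2n}}.$$
*Then the run is infinite, and the following hold.*

*(a) If $\beta_1\le1/\sqrt2$, then*
$$\lim_{t\to\infty}\frac{\|(x^{t+1},y^{t+1})-(x^c,y^c)\|}{\|(x^t,y^t)-(x^c,y^c)\|}=\frac{\ell_n}{1-\ell_n}.$$

*(b) If $\beta_1>1/\sqrt2$ and $n>4\beta_1^2/(2\beta_1^2-1)$, then the iterates do not converge.*

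**Proof.** Let $m=n-2$. The constants in $O(\cdot)$ now depend only on $n$, $\beta_0$ and $\beta_1$. We drop the superscript $t$ and mark the next iterate by $+$.

A feasible point with $\phi_w\le\beta_1$ has $2\sigma+\sum_{j\ge3}\xi_j=\xi^T\psi\le2nw$. Hence
$$\sigma=O(w),\qquad\xi_j=O(w)\ \ (j\ge3),\qquad\xi_1+\xi_2=2+O(w).\tag{4.3}$$
The corrector equations are
$$\hat\sigma\,\Delta\xi_i+\hat\xi_i\,\sigma^+=\hat w\ \ (i=1,2),\qquad(1+\hat\sigma)\Delta\xi_j+\hat\xi_j(1+\sigma^+)=\hat w\ \ (j\ge3).\tag{4.4}$$
Add the first two, and apply (4.3) at both ends of the corrector step. This shows that after every corrector
$$\sigma=w+O(w^2),\qquad\xi_j=w+O(w^2)\ \ (j\ge3).\tag{4.5}$$
By (4.2), this also holds at $t=0$.

For the predictor, put $\sigma'=\sigma+\Delta\sigma$. Then (2.5) gives
$$\Delta\xi_i=-\xi_i\,\sigma'/\sigma\ \ (i=1,2),\qquad\Delta\xi_j=-\xi_j(1+\sigma')/(1+\sigma)\ \ (j\ge3).$$
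These sum to zero, so (4.3) and (4.5) yield $\sigma'/\sigma=-mw/2+O(w^2)$. Therefore
$$(\Delta\xi_i\,\Delta\psi_i)_i=\frac{mw^2}2\Big[\Big(-(1+\tau),\,-(1-\tau),\,\frac2m,\ldots,\frac2m\Big)+O(w)\Big].$$
This vector is nonzero, so the algorithm does not stop.

Let $\ell=mw\theta^2/(2(1-\theta))$. By Lemma 2.1, $\ell$ is bounded above and away from zero, and
$$(\hat\xi_i\hat\psi_i/\hat w)_i=\Big((1+\tau)(1-\ell),\ (1-\tau)(1-\ell),\ 1+\frac{2\ell}m,\ldots,1+\frac{2\ell}m\Big)+O(w).$$
Its distance from $e$ is $\beta_1$, so
$$\beta_1^2=\frac{2n}{n-2}\,\ell^2+2\tau^2(1-\ell)^2+O(w).\tag{4.6}$$
Adding its first two components gives $\hat\sigma/\hat w=1-\ell+O(w)$. This ratio is at least $1-\beta_1$, because $\hat\xi_1+\hat\xi_2\le2$.

The predictor multiplies $\xi_1$ and $\xi_2$ by the same factor $1+O(w)$. Subtracting the first two equations of (4.4) gives $\tau^+=\hat\tau(1-\sigma^+/\hat\sigma)$. Hence
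$$\tau^+=-\tau\Big(\frac{\ell}{1-\ell}+O(w)\Big).\tag{4.7}$$
For small $w^0$, the numbers $\tau^t$ are therefore nonzero and alternate in sign, so their only possible limit is zero. If they do tend to zero, then (4.6), (4.7) and $w^t\to0$ give
$$|\tau^{t+1}/\tau^t|\to\ell_n/(1-\ell_n).\tag{4.8}$$

In case (b) we have $\ell_n>1/2$, and (4.8) contradicts $\tau^t\to0$. In case (a), Theorem 3.1 gives $\tau^t\to0$. The error equals $\sqrt2\,|\tau^t|+O(w^t)$, and $w^t/\tau^t\to0$ by (4.8) and Lemma 3.1. So (4.8) proves (a). ■

As $n\to\infty$, the limit in (a) tends to the bound in (3.8). Part (b) applies, for example, with $\beta_0=0.7$, $\beta_1=0.73$ and $n=33$.

## 5 Nonconvergence under Primal Scaling

Let $n=8k$. In $\Re^{4k}$, split into four blocks of length $k$, let $f=(e,-e,0,0)$ and $f'=(0,0,e,-e)$. Consider the LCP with
$$K=f(f')^T-f'f^T,\qquad M=\begin{bmatrix}0&I\\-I&K\end{bmatrix},\qquad q=\begin{bmatrix}0\\2e\end{bmatrix}.\tag{5.1}$$
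Its feasible points are
$$x=(a,p),\qquad y=(p,b),\qquad a+b=2e+Kp,$$
and they satisfy $x^Ty=2e^Tp$. Thus $S$ is the cube $\{p=0,\ 0\le a\le2e\}$, whose center is strictly complementary. Since $Ke=0$, the central path is the line $a=b=e$, $p=we$.

The matrix $M$ is skew-symmetric. Group the $a_j$ with $j\le2k$ and the $p_j$ with $j>2k$ together, and the other variables together. Then both diagonal blocks of $M$ vanish, so (5.1) is the optimality system of a linear program.

The next lemma describes one iteration near $S$. We write $v=p/w$, $\hat v=\hat p/\hat w$ and $\tilde v=p^+/\hat w=(1-\gamma)v^+$. The constants in $O_n(\cdot)$ may depend on $n$ and on the parameters.

**Lemma 5.1** *Apply Algorithm 2.1 with primal scaling to (5.1) from a feasible start. At any iteration with $w$ sufficiently small, the algorithm stops if and only if $Kv=0$. Otherwise there is a positive multiple $\tau$ of $Kv$ such that*
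$$\frac{\beta_1-\beta_0}3\le\|\tau\|\le\frac2{1-\beta_0},\qquad\|\tau\|_\infty\le\frac{2\|\tau\|}{\sqrt n},\tag{5.2}$$
*and, for all $j$,*
$$\hat a_j=a_j+O_n(w),\qquad\hat v_j=(1+\tau_j)v_j+O_n(w),\tag{5.3}$$
$$a_j^+=2\hat a_j-\hat a_j^2\,\tilde v_j,\qquad2-a_j^+=\frac2{\hat v_j}-\frac{\tilde v_j}{\hat v_j^2}+O_n(w).\tag{5.4}$$

**Proof.** A feasible point with $\phi_w\le\beta_1$ has $2e^Tp\le2nw$, so $p=O_n(w)$ and $a+b=2e+O_n(w)$. Also $a_jv_j$ and $b_jv_j$ lie in $[1-\beta_1,1+\beta_1]$. Hence $a_j$, $b_j$ and $v_j$ are bounded above and away from zero for small $w$.

By (2.5), the predictor has the form
$$\Delta a_j=g_ja_j,\qquad\Delta b_j=g_jb_j,\qquad\Delta p_j=-(1+g_j)p_j.$$
The equation $\Delta a+\Delta b=K\Delta p$ becomes $(2I+O_n(w))g=-Kp$. So
$$g=-\tfrac12Kp+O_n(w)\|Kp\|.$$
The components of $\Delta X\Delta y$ are nonzero multiples of the numbers $g_j(1+g_j)$. For small $w$, they all vanish exactly when $Kp=0$.

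Otherwise $\hat v_j=v_j(1-\theta g_j/(1-\theta))$, so $\theta g/(1-\theta)$ is bounded. This gives (5.3) with $\tau=\theta Kp/(2(1-\theta))$, and likewise $\hat b=b+O_n(w)$. Up to $O_n(w)$, the vector (2.7) thus has the components $a_jv_j\tau_j$ and $b_jv_j\tau_j$. Since $a_jv_j$ and $b_jv_j$ lie in $[1-\beta_0,1+\beta_0]$, Lemma 2.1 gives the bounds on $\|\tau\|$. The bound on $\|\tau\|_\infty$ holds for every vector in the span of $f$ and $f'$.

Finally, (2.1) says that $y_i^+=\hat w(2-x_i^+/\hat x_i)/\hat x_i$. Applying this to the pairs $(a_j,p_j)$ and $(p_j,b_j)$ gives (5.4). ■

Because $K$ is skew-symmetric, $\tau^Tv=0$. The components of $\tau$ also come in pairs of opposite sign. The proof below shows that the corrector nevertheless gives $v^+$ a component along $\tau$, which keeps the iterates moving.

**Theorem 5.1** *Fix $0<\beta_0<\beta_1<1$ with $\beta_1^2\le\beta_0$, and fix $\gamma_0>0$. Let $n=8k$ be sufficiently large. Let $\gamma$ satisfy (2.4), with either $\gamma=0$ or $\gamma\ge\gamma_0/\sqrt n$. Apply Algorithm 2.1 with primal scaling to (5.1) from a feasible start.*

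*(a) In every infinite run, $\{x^t\}$ fails to converge.*

*(b) There is a $\bar w>0$ such that every feasible start with*
$$w^0\le\bar w,\qquad\|a^0-e\|_\infty\le n^{-3/2},\qquad\|v^0-e\|_\infty\le n^{-3/2},\qquad Kv^0\ne0$$
*satisfies $\phi_{w^0}(x^0,y^0)\le\beta_0$ and produces an infinite run.*

**Proof.** (a) By Lemma 3.1, $w^t\to0$, and $a^t$ and $\hat v^t$ are bounded away from zero. Suppose that $a^t\to a$. Then (5.3) and the first equation of (5.4) give $(1-\gamma)v_j^t\to1/a_j$. Let $\tau$ be a cluster point of the vectors of Lemma 5.1. It satisfies (5.2), its components come in pairs of opposite sign, and
$$\sum_j\tau_j/a_j=0.\tag{5.5}$$
Along the subsequence, $\hat v_j\to(1+\tau_j)/((1-\gamma)a_j)$. These limits are positive, so $|\tau_j|<1$ for all $j$. Passing to the limit in the second equation of (5.4) and dividing by $2a_j$ gives
$$\frac1{a_j}=1-\frac12\Big(\frac{\gamma+\tau_j}{1+\tau_j}\Big)^2.$$
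By (5.5), the sum $\sum_j\tau_j(\gamma+\tau_j)^2/(1+\tau_j)^2$ is therefore zero. A pair of components $\pm\alpha$ contributes to this sum the amount
$$\frac{4(1-\gamma)\,\alpha^2(\gamma-\alpha^2)}{(1-\alpha^2)^2}.$$
If $\gamma=0$, every nonzero pair contributes a negative amount. If $\gamma\ge\gamma_0/\sqrt n$, then (5.2) gives $\alpha^2<\gamma$ for large $n$, and every nonzero pair contributes a positive amount. Since $\tau\ne0$, both cases are contradictory.

(b) Let $\varepsilon=n^{-1/2}$. In what follows, the constants in $O(\cdot)$ depend only on $\beta_0$ and $\beta_1$. We first fix $n$ large, and then take $\bar w$ so small that the $O_n(w)$ terms of Lemma 5.1 are at most $\varepsilon^4$. By (2.4) and (5.2), $\gamma$ and $\tau_j$ are $O(\varepsilon)$. The proximity at the start is $O(\varepsilon^2)+O_n(w^0)$, which we may assume is at most $\beta_0$.

We show by induction that every iterate satisfies
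$$|a_j-1|\le\varepsilon^{7/4},\qquad-\varepsilon^3\le\omega_j\le\varepsilon^{7/4}\quad\text{for all }j,\qquad Kv\ne0.\tag{5.6}$$
Here $\omega=e-(1-\gamma')v$, with $\gamma'=0$ at $t=0$ and $\gamma'=\gamma$ afterwards. This holds at $t=0$.

Assume (5.6) at some iteration. Then the algorithm does not stop, and (5.3) gives
$$\sigma_j:=\hat v_j-1=\frac{(1+\tau_j)(1-\omega_j)}{1-\gamma'}-1+O(\varepsilon^4)=O(\varepsilon).$$
Add the two equations of (5.4) and solve for $\omega_j^+=1-\tilde v_j$:
$$\omega_j^+=\frac{(\hat a_j-1)^2+(1/\hat v_j-1)^2}{\hat a_j^2+1/\hat v_j^2}+O(\varepsilon^4)=\tfrac12\sigma_j^2-\tfrac12\sigma_j^3+O(\varepsilon^{7/2}).\tag{5.7}$$
For large $n$, the first expression shows that $\omega_j^+\ge-\varepsilon^3$ and $\omega_j^+=O(\varepsilon^2)$. Also
$$a_j^+-1=\hat a_j^2\,\omega_j^+-(\hat a_j-1)^2=O(\varepsilon^2).$$
So the inequalities in (5.6) persist.

It remains to show that $Kv^+\ne0$. As $\tau$ lies in the range of the skew-symmetric matrix $K$ and $\tau^Te=0$, it suffices to show that $\tau^T\omega^+\ne0$. Recall that odd powers of the $\tau_j$ sum to zero.

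If $\gamma'>0$, then (5.7) gives $\omega_j^+=\frac12(\gamma+\tau_j)^2+O(\varepsilon^{11/4})$. Hence
$$\tau^T\omega^+=\gamma\|\tau\|^2+O(\varepsilon^{7/4}).$$
This is positive for large $n$, by (5.2) and $\gamma\ge\gamma_0\varepsilon$.

If $\gamma'=0$, then (5.7) gives $\omega_j^+=\frac12\tau_j^2-\tau_j\omega_j-\frac12\tau_j^3+O(\varepsilon^{7/2})$. Using $\omega_j\ge-\varepsilon^3$ and $\sum_j\tau_j^4\ge2\|\tau\|^4/n$, we get
$$\tau^T\omega^+=-\sum_j\tau_j^2\omega_j-\tfrac12\sum_j\tau_j^4+O(\varepsilon^{5/2})\le-\|\tau\|^4\varepsilon^2+O(\varepsilon^{5/2}).$$
This is negative for large $n$, which completes the induction. ■

The value (2.6) is covered by taking $\gamma_0=(\beta_0-\beta_2^2)/2$. Thus, for every choice of $(\beta_0,\beta_1,\beta_2)$, Tseng's algorithm has runs in which the distance to $S$ tends to zero R-quadratically and the iterates have no limit. The starting points in (b) form a nonempty relatively open set of feasible triples.

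The case $\gamma=0$ shows that primal scaling causes the failure even when the corrector does not reduce $w$. Finally, $M$ in (5.1) is invertible and $M^{-1}$ is skew-symmetric. Exchanging $x$ and $y$ therefore gives the same nonconvergence for dual scaling on the LCP with data $(M^{-1},-M^{-1}q)$.
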